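# Bounded Fairness Regret under Equality of Impact: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Metevier, Wei, Natesan Ramamurthy and Thomas recently gave an online algorithm for dividing a continuous resource between two groups with unknown concave impact functions. Their main theorem states that, with exact feedback, its cumulative violation of *equality of impact* is bounded independently of the horizon. We derive this theorem from one inequality: the distance between two interior allocations controls the fairness regret of both, whichever was played first. Each unfair allocation can therefore be charged to the gap beside it, and these gaps are disjoint. The proof needs no recurrence and no description of how the estimated fair set evolves. It covers every rule that plays potentially fair allocations, and its constant is no larger than the original one. We also account for rounds in which one group receives nothing, and show that the regret stays bounded when the impact functions have infinite slope at zero.

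## 1 Introduction

A planner who divides water or aid between two communities may learn the effect of a division only by trying it. If fairness is judged by those effects, some trials will be unfair, and one would like their total unfairness to be small.

Elzayn et al. [2019] studied learning under an allocative form of equality of opportunity. Metevier et al. [2025] generalized this criterion to *Equality of Impact* (EoI), which requires the impacts on two groups to differ by at most a given tolerance. Their Theorem 3 states that their noise-free algorithm has $O(1)$ cumulative fairness regret.

Their proof, the only one we know, follows the algorithm through time. It establishes that the estimates of the fair set are nested intervals, reduces to allocations at the ends of these intervals, and replaces the bounds on the impacts by extremal lines. It then derives a rational recurrence for each end, linearizes it, and sums. Our proof omits all of these steps. We compare two rounds at a time, and then use only the positions of the allocations on the line.

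**Contributions.** First, we prove a separation inequality that is symmetric in the two rounds (Lemma 1). Second, we deduce the regret theorem by adding the lengths of disjoint intervals (Theorem 1). Finally, we use the same inequality to remove the assumption of finite derivatives (Theorem 2). Appendix A contains the whole proof of Theorem 1. It uses only elementary facts about concave functions and the intermediate value theorem.

## 2 Problem formulation

We use the model of Metevier et al. [2025]. Fix a budget $q>0$ and a tolerance $G\ge 0$. The allocation $x\in[0,q]$ gives $x$ to group $A$ and $q-x$ to group $B$. We call it *interior* if $0<x<q$. Group $i$ has a reward function $r_i$ and an impact function $h_i$ on $[0,q]$. In round $t$ the agent plays $x_t$ and observes each group's exact reward and impact at the amount it received.

**Assumption 1.** Each $r_i$ and $h_i$ is continuous, concave and non-decreasing. The value $r_i(0)$ is known, and $h_i(0)=0$.

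**Assumption 2.** Each $h_i$ has finite one-sided derivatives at $0$ and $q$.

Write $\lambda_i=\partial^+h_i(0)$ and $K=\lambda_A+\lambda_B$. The agent need not know these numbers. The impact difference and the instantaneous and cumulative fairness regrets are

$$
h(x)=h_A(x)-h_B(q-x),\qquad g(x)=\max(0,|h(x)|-G),\qquad \mathcal R_{\rm fair}(T)=\sum_{t=1}^T g(x_t).
$$

Thus $g(x)$ is the distance from $h(x)$ to $[-G,G]$. The fair set $\mathcal Q^G=\{x:g(x)=0\}$ is closed, and $|\mathcal Q^G|$ denotes its length.

## 3 Strategies for deterministic settings

This section recalls the bounds and the algorithm of Metevier et al. [2025], and states the one fact we need about each.

### 3.1 Bounding the impact functions

Let $f$ be a reward or impact function. Let $z_1<\dots<z_n$ be the points of $(0,q)$ at which it has been sampled through round $t$, and put $z_0=0$ and $z_{n+1}=q$. The first allocation will be $q/2$, so $n\ge1$. Let $\ell_j$ be the secant line of $f$ through $z_j$ and $z_{j+1}$. The lower and upper bounds are

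$$
L_f^t=\ell_j,\qquad U_f^t=\min(\ell_{j-1},\ell_{j+1})\qquad\text{on }[z_j,z_{j+1}],\quad 0\le j\le n, \tag{1}
$$

with $\ell_{-1}$ and $\ell_{n+1}$ omitted. Concavity gives $L_f^t\le f\le U_f^t$.

The original description leaves two details implicit.

- The line $\ell_n$ requires $f(q)$. While this value is unavailable, $\ell_n$ is the horizontal line at height $f(z_n)$, which gives valid bounds by monotonicity. Our proofs cover both versions of $\ell_n$.
- The original analysis takes all samples to be interior. We also allow samples at $0$ and $q$, and *record* them like any other: both bounds at that point are set to the observed value. This matters only for the regret incurred at $0$ and $q$. Appendix C shows why it is needed there.

**Property 1.** *Given Assumptions 1 and 2, let $y,z\in(0,q)$, where $h_i$ has been sampled at $z$ by round $t$. If $v=h_i(y)$ or $v\in[L^t_{h_i}(y),U^t_{h_i}(y)]$, then*

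$$
v=h_i(z)+m(y-z)\quad\text{for some }m\in[0,\lambda_i].
$$

### 3.2 Estimating the fair set

**Definition 1.** The *potentially fair set* $A_t^+$ consists of those $x\in[0,q]$ for which $|y_A-y_B|\le G$ holds for some

$$
y_A\in[L^t_{h_A}(x),U^t_{h_A}(x)],\qquad y_B\in[L^t_{h_B}(q-x),U^t_{h_B}(q-x)].
$$

The *guaranteed fair set* $A_t^-$ is defined with "all" in place of "some".

### 3.3 Algorithm

Set $U_u^t(x)=U^t_{r_A}(x)+U^t_{r_B}(q-x)$, define $L_u^t$ likewise, and let $\hat X_t=\{x:U_u^t(x)\ge\max L_u^t\}$. Algorithm 1 of Metevier et al. starts at $q/2$. After round $t$, it plays

1. the left end of $A_t^+$, if $\hat X_t$ lies strictly to the left of that point;
2. the right end of $A_t^+$, if $\hat X_t$ lies strictly to the right of that point;
3. a maximizer of $U_u^t$ over $(A_t^+\cap\hat X_t)\setminus A_t^-$, otherwise.

Every branch selects a potentially fair point,[^1] so

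$$
x_1=q/2,\qquad x_{t+1}\in A_t^+\quad(t\ge1). \tag{2}
$$

Our proofs use nothing else about the selection rule.

[^1]: Recording can make $A_t^+$ fail to be closed at $0$ or $q$, but this does not affect (2). Branch 1 applies only when $p=\inf A_t^+>0$. If $p<q$, the bounds are continuous there (Appendix A), so $p\in A_t^+$. If $p=q$, then $A_t^+=\{q\}$. Branch 2 is symmetric. If branch 3 has no maximizer, the original pseudocode specifies no action, and we allow any point of $A_t^+$.

## 4 Regret analysis

Two nearby allocations can both be played only if both are nearly fair.

**Lemma 1 (Separation).** *Given Assumptions 1 and 2 and condition (2), any two distinct rounds $s,t$ with interior allocations satisfy*

$$
\max\{g(x_s),g(x_t)\}\le K|x_t-x_s|.
$$

The reason is that one interval of length $K|x_t-x_s|$ contains $h(x_s)$, $h(x_t)$ and a point of $[-G,G]$. Since the conclusion ignores the order of play, we can apply it to allocations that are neighbors in $[0,q]$.

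**Theorem 1.** *Given Assumptions 1 and 2, every run satisfying (2) obeys, for all $T$,*

$$
\sum_{t\le T:\ 0<x_t<q}g(x_t)\le K\bigl(q-|\mathcal Q^G|\bigr). \tag{3}
$$

*The remaining rounds contribute at most $g(0)+g(q)$. In particular, Algorithm 1 has $\mathcal R_{\rm fair}(T)\le 2Kq=O(1)$.*

This contains Theorem 3 of Metevier et al. [2025]. For the interior runs that they analyze, their proof gives the constant $2\max(\lambda_A,\lambda_B)(q-|\mathcal Q^G|)$, and (3) is never larger.

Assumption 2 excludes impacts such as $\sqrt{x}$. It is needed only for the explicit constant.

**Theorem 2.** *Given Assumption 1 alone, every infinite run satisfying (2) has $\sum_{t\ge1}g(x_t)<\infty$.*

The choices of Algorithm 1 do not depend on the horizon, so this again gives $\mathcal R_{\rm fair}(T)=O(1)$, with a constant that depends on the run. Appendix A proves Property 1, Lemma 1 and Theorem 1. Appendix B proves Theorem 2.

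## 5 Additional related work

The model, the secant bounds, the algorithm and the $O(1)$ statement are due to Metevier et al. [2025]. So is the idea of paying for fairness regret with length: their inequality (14) bounds the regret at an end of $A_t^+$ by a multiple of the distance that this end moves.

Separation and packing arguments are standard in the analysis of the Lipschitz optimization method of Piyavskii [1972] and Shubert [1972]. The closest analogue of Lemma 1 is in Bouttier et al. [2020, Section 3.1], where a suboptimal query keeps all later queries at a distance proportional to its suboptimality. We adapt that idea to an unknown constraint and control both queries at once. The cumulative regret of the Piyavskii–Shubert method is studied by Gokcesu and Gokcesu [2024].

Constant constraint violation also arises in online convex optimization [Yu and Neely, 2020]. Vaze and Sinha [2025] observe that, in one dimension, projecting onto nested feasible sets gives violation proportional to the diameter. In these works the learner is given the constraint function, whereas here it sees only point values.

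## 6 Limitations and future work

Like the original theorem, our results concern fairness regret under exact feedback, and give no bound on lost reward. With noise the bounds no longer meet at sampled points, so Property 1 fails. With more than two groups the allocations no longer lie on a line, and the sum over gaps would need a replacement. Theorem 2 also gives no bound that is uniform over selection rules.

## 7 Conclusion

An agent that plays only potentially fair allocations spaces its interior trials in proportion to their unfairness. Its fairness regret is bounded because those trials must fit in an interval of length $q$.

## A Fair Regret Analysis

Assumptions 1 and 2 and condition (2) hold throughout this appendix. By monotonicity and concavity, every difference quotient of $h_i$ lies in $[0,\lambda_i]$. In particular, $h$ and $g$ are $K$-Lipschitz.

**Proof of Property 1.** Every line in (1) has slope in $[0,\lambda_i]$ and lies on or above $h_i$ at $z_1,\dots,z_n$. On each side of such a point $z_j$, each formula in (1) includes a line through $(z_j,h_i(z_j))$. Both bounds therefore agree with $h_i$ at these points and are continuous and piecewise linear on $(0,q)$, with slopes in $[0,\lambda_i]$. This proves the claim for $v=L^t_{h_i}(y)$ and $v=U^t_{h_i}(y)$, and hence for every value between them, including $h_i(y)$. $\square$

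**Proof of Lemma 1.** Suppose $s<t$, and set

$$
\delta=x_t-x_s,\qquad I=\{h(x_s)+m\delta:\ 0\le m\le K\}.
$$

Since $x_t\in A_{t-1}^+$, Definition 1 supplies $y_A,y_B$ with $y_A-y_B\in[-G,G]$. Property 1, applied to the samples of round $s$, gives

$$
y_A=h_A(x_s)+m_A\delta,\qquad y_B=h_B(q-x_s)-m_B\delta,\qquad m_i\in[0,\lambda_i].
$$

Subtracting shows that $y_A-y_B\in I$. The same computation with the true impacts shows that $h(x_t)\in I$, and clearly $h(x_s)\in I$. So $h(x_s)$ and $h(x_t)$ are both within $|I|=K|\delta|$ of a point of $[-G,G]$. $\square$

**Proof of Theorem 1.** Since $h(0)\le0\le h(q)$, there is a fair point $a$. Let $S$ consist of $\mathcal Q^G$ together with the interior allocations among $x_1,\dots,x_T$.

[H1] **Charge each unfair interior allocation to a gap.** From such an $x_t$, move toward $a$ until the next point of $S$, and let $J_t$ be the open interval traversed. Then

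$$
g(x_t)\le K|J_t|.
$$

This is Lemma 1 if the point reached is an interior allocation of the run. It is the Lipschitz bound for $g$ if the point reached is fair.

[H2] **Add the gaps.** By Lemma 1, no unfair interior allocation is played twice. Each $J_t$ stops at or before the next one on its way to $a$, and none crosses $a$. The $J_t$ are thus disjoint subsets of $[0,q]\setminus\mathcal Q^G$, and summing [H1] gives (3).

[H3] **Add the endpoints.** Once $e\in\{0,q\}$ is played, both its impacts are recorded, so it remains potentially fair only if it is fair. The endpoints therefore cost at most $g(0)+g(q)\le h_B(q)+h_A(q)\le Kq$ in total. $\square$

## B Removing Assumption 2

**Proof of Theorem 2.** We show that the unfair interior allocations stay away from $0$ and $q$, and then apply separation with a local constant.

Let $F$ be $h_i$ or either of its bounds at any round. As in the proof of Property 1, $F$ is continuous and non-decreasing on $(0,q)$ and agrees with $h_i$ at the samples. Moreover, $F(y)/y$ is non-increasing. For $h_i$ this follows from concavity and $h_i(0)=0$. For the bounds it holds because every line in (1) has $\ell_j(0)\ge0$.

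[H1] **The unfair interior allocations lie in some $[\varepsilon,q-\varepsilon]$ with $0<\varepsilon<q/2$.** By symmetry between the groups, it suffices to rule out that their infimum is $0$. Suppose it is.

If one of them has $h(x_s)<-G$, then for all $t\ge s$ and $x\in(0,x_s]$,

$$
U^t_{h_A}(x)-L^t_{h_B}(q-x)\le h(x_s)<-G.
$$

No later allocation lies in $(0,x_s]$, which is a contradiction.

Hence all of them have $h>G$. Continuity gives $-h_B(q)=h(0)\ge G$, so $G=0$, and $h_B$ and its bounds vanish. After one unfair interior allocation $x_s$ we have $L^t_{h_A}(x_s)>0$. The two monotonicity properties of $F$ then make $L^t_{h_A}$ positive throughout $(0,q)$. No further interior allocation is played, which is again a contradiction.

[H2] **Separation holds on this interval.** For $\varepsilon\le y<y'<q$,

$$
0\le\frac{F(y')-F(y)}{y'-y}\le\frac{F(y)}{y}\le\frac{F(\varepsilon)}{\varepsilon}\le\frac{h_i(q/2)}{\varepsilon},
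$$

where the last step uses $x_1=q/2$. Thus Property 1 holds on $[\varepsilon,q-\varepsilon]$ with $h_i(q/2)/\varepsilon$ in place of $\lambda_i$. The proof of Lemma 1 then applies there with $K_\varepsilon=(h_A(q/2)+h_B(q/2))/\varepsilon$.

List the unfair interior allocations up to round $T$ from left to right, and charge each except the last to the gap on its right. Each endpoint is still played unfairly at most once, so for every $T$,

$$
\mathcal R_{\rm fair}(T)\le K_\varepsilon q+\max_{[0,q]}g+g(0)+g(q).\qquad\square
$$

## C Why Endpoint Samples Must Be Recorded

Take $q=2$, $G=0$, $h_A(y)=h_B(y)=\min(y,1)$, $r_A(y)=0$ and $r_B(y)=y$. Both assumptions hold.

After $x_1=1$, formula (1) places $h_A(0)$ in $[0,1]$ and $h_B(2)$ in $[1,2]$, so $0\in A_1^+\setminus A_1^-$. With either version of $\ell_n$, the function $U_u^1$ equals $2-x$ on $[0,1]$ and is at most $1$ on $[1,2]$. Its unique maximizer $0$ lies in $\hat X_1$, so Algorithm 1 plays $x_2=0$ and incurs regret $1$.

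This round adds no interior sample. If (1) were kept at the endpoints in spite of the observation, the same reasoning would apply in every later round, giving $\mathcal R_{\rm fair}(T)=T-1$. The $O(1)$ statement must therefore be read with interior samples, as in the original analysis, or with endpoint values recorded. Theorem 1 covers both readings.
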